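\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\title{How Weight Averaging Recovers the Mean of Your Best Data:\\
A Short Proof for Curriculum Model Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data curriculum saves the best samples for the end of training, when a decaying learning rate (LR) makes the updates smallest. \citet{luo} propose weight averaging as a remedy and support it with a theorem. In a quadratic model with $M$ samples at scale $L$, averaging the last $n=\Theta(M^{2/3})$ iterates of constant-LR training gives expected loss $\tilde O(M^{-2/3}L^2)$. Their proof solves the training recursion and estimates the weight of every sample. We prove the theorem in a few lines without solving the recursion. By a classical telescoping identity, the average of the last $n$ iterates is always within $O(L/n)$ of the mean of the last $n$ samples, whose expected loss is immediate. The proof covers every LR in $(0,1]$, gives an explicit bound with no logarithmic factor, and also yields the exact leading constant.
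\end{abstract}

\section{Introduction}

Pretraining corpora for large language models vary widely in quality, and the best data is in short supply. One way to make the most of it is a \textit{data curriculum}, which presents samples from the lowest quality to the highest. \citet{luo} find that standard LR decay removes much of the gain from this ordering. They recover the gain by decaying more moderately, or by keeping the LR constant and averaging the final checkpoints.

They explain these findings through a quadratic model with one signal direction and one noise direction. Their main theoretical result, Theorem~4.1, states that a curriculum with Stochastic Weight Averaging (SWA) attains loss $\tilde O(M^{-2/3}L^2)$. In the same model, uniform sampling and a long decay phase both leave a loss of order $L^2$. The proof expands each iterate in terms of all earlier samples, and most of its length goes into the resulting double sum.

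This leads us to ask: \textit{Do we need to know the individual iterates in order to understand their average?}

\paragraph{Our Contributions.}
We show that it is enough to know that the iterates stay in a box. Summing the update rule over the averaging window replaces the averaged model by a sample mean and one boundary term, and the box controls that term. This proves the theorem in full (Section~\ref{sec:swa}). The same comparison shows that the rate is tight, and explains why moderate decay and SWA share it (Section~\ref{sec:decay}).

The telescoping device is not ours. It is standard in the analysis of averaged stochastic approximation \citep{polyak,mou}, and \citet{angelopoulos} combine it with bounded iterates for arbitrary data sequences. Our contribution is to observe that, applied to the final window of a curriculum, it replaces the entire computation of sample weights. The complete proofs are in Appendix~\ref{app:proofs} and invoke no result from these works or from \citet{luo}.

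\section{Averaging the Weights Averages the Data}\label{sec:swa}

In this section, we recall the model of \citet{luo} and state their theorem with explicit constants.

\paragraph{Problem Setup.}
Fix $L>0$ and an integer $M\ge1$. The loss is $\cL(\vw)=\frac12\|\vw\|^2$ for $\vw\in\mathbb{R}^2$, with the Euclidean norm. The dataset consists of the points
\[
\vx^{(i)}=\Big(\frac{(i-1)L}{M},\ \xi_i\Big),\qquad i=1,\dots,M,
\]
where the $\xi_i$ are independent and uniform on $(-L,L)$, so each has mean $0$ and variance $L^2/3$. A smaller index means higher quality, and the ascending curriculum uses $\vx_t=\vx^{(M-t+1)}$ at step $t$. Stochastic Gradient Descent (SGD) on the sample losses $\frac12\|\vw-\vx_t\|^2$ starts from $\vw_0=(L,0)$ and follows
\begin{equation}\label{eq:sgd}
\vw_t=(1-\eta_t)\vw_{t-1}+\eta_t\vx_t,\qquad t=1,\dots,M.
\end{equation}
This is the recursion analyzed by \citet{luo}; Appendix~\ref{app:discussion} comments on its normalization. For $1\le n\le M$, the averaged model and the mean of the $n$ best samples are
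\[
\bar\vw_M=\frac1n\sum_{t=M-n+1}^{M}\vw_t,
\qquad
\bar\vx=\frac1n\sum_{t=M-n+1}^{M}\vx_t=\frac1n\sum_{i=1}^{n}\vx^{(i)}.
\]

\paragraph{Ascending Order + Constant LR + Weight Averaging.}
Two facts determine the rate. (1) With a constant LR, the gap $\vw_t-\vx_t$ is a fixed multiple of the step just taken. The gaps therefore telescope, and $\bar\vw_M$ is close to $\bar\vx$. (2) The mean $\bar\vx$ has squared bias $O(n^2L^2/M^2)$ in the signal direction and variance $O(L^2/n)$ in the noise direction. These balance when $n$ is of order $M^{2/3}$.

\begin{theorem}[Theorem 4.1 of \citealp{luo}, in explicit form]\label{thm:swa}
Let $\eta_t=\eta_0\in(0,1]$ for all $t$. For every $1\le n\le M$,
\[
\E[\cL(\bar\vw_M)]\le\Big(\frac{n^2}{4M^2}+\frac{1}{3n}+\frac{5}{\eta_0^2n^2}\Big)L^2 .
\]
In particular, for any given $\eta_0$ and $n=\Theta(M^{2/3})$, we have $\E[\cL(\bar\vw_M)]=O(M^{-2/3}L^2)$, with a constant independent of $L$ and $M$.
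\end{theorem}

\section{Moderate Decay Computes the Same Mean}\label{sec:decay}

The comparison with $\bar\vx$ also handles the decay schedules of \citet{luo}. Theorem~\ref{thm:swa} does not depend on this section.

\paragraph{Ascending Order + LR Decay.}
Their schedule with decay length $n$ sets $\eta_t=\frac12$ for $t\le M-n+1$, and $\eta_{M-n+k}=\frac1k$ for $2\le k\le n$. Let $\vw_M^{\mathrm{dec}}$ be its last iterate. This point also lies within $O(L/n)$ of $\bar\vx$, so the two strategies have the same loss to leading order.

\begin{corollary}\label{cor:sharp}
Fix $\eta_0\in(0,1]$, and let $\bm v$ be either $\bar\vw_M$ from Theorem~\ref{thm:swa} or $\vw_M^{\mathrm{dec}}$. For every $1\le n\le M$,
\[
\E[\cL(\bm v)]=\big(1+O(n^{-1/2})\big)\Big(\frac{(n-1)^2}{8M^2}+\frac1{6n}\Big)L^2,
\]
where the implied constant depends only on $\eta_0$.
\end{corollary}

\paragraph{The Window Length Decides the Loss.}
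If $n/M^{2/3}\to c>0$, both strategies have expected loss $\big(\frac{c^2}{8}+\frac1{6c}+o(1)\big)M^{-2/3}L^2$. The rate in Theorem~\ref{thm:swa} is thus tight, and the best choice is $c=(2/3)^{1/3}$. If $n/M\to0.1$, the expected loss is $\big(\frac1{800}+o(1)\big)L^2$. These two cases recover the rates that \citet{luo} obtain for moderate decay and for decay over the last tenth of training.

\section{Conclusion}

In the quadratic curriculum model, weight averaging returns the mean of the $n$ best samples up to an error of $O(L/n)$. The $M^{-2/3}$ rate is the bias--variance trade-off of that mean, and one telescoping sum proves it.

\appendix

\section{Related Work}

\paragraph{Theory of Data Curricula.}
The model and the $M^{-2/3}$ rate are due to \citet{luo}, and theirs is the only earlier proof of the theorem that we know. \citet{zhu} optimize data-quality and batch-size schedules in a regression model. \citet{wen} study how the optimal data mixture depends on the LR schedule for noisy quadratic objectives. Both use continuous-time models different from the discrete one treated here.

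\paragraph{Iterate Averaging and Telescoping.}
The classical analyses of averaged SGD are those of \citet{ruppert} and \citet{polyak}, and \citet{mou} use a telescoping relation for linear stochastic approximation with a constant step size. The closest argument to ours is that of \citet[Proposition~2 and Table~1]{angelopoulos}. They show that constant-step gradient descent with bounded iterates has a vanishing average gradient. For squared losses, this means that the average iterate approaches the average observation. Identity~\eqref{eq:telescope} below is the same idea, applied to the post-update iterates in a final window.

\paragraph{Averaging and LR Schedules.}
\citet{sandler} and \citet{tian} describe correspondences between checkpoint averaging and LR decay. Corollary~\ref{cor:sharp} is a quantitative instance of this connection under a curriculum.

\section{Discussion}\label{app:discussion}

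\paragraph{Comparison with the Original Proof.}
\citet[Appendix~F]{luo} solve the recursion, substitute the solution into the average, and exchange the order of summation. They then split the samples into two ranges, evaluate a geometric sum in each, discard two of the three resulting terms, and estimate the third in each coordinate. Our proof needs only the counterpart of this last step, and only for an unweighted mean.

It also avoids a delicate estimate. Let $q=1-\eta_0\in(0,1)$. The sample seen at step $i\le M-n$ has weight $q^{M-n+1-i}(1-q^n)/n$ in $\bar\vw_M$, whereas the original computation has the exponent $M-i$. Samples just before the window therefore carry weight of order $1/n$, which is not exponentially small. The theorem is unaffected, and the boundary term in \eqref{eq:telescope} accounts for these samples exactly.

\paragraph{The Constant Must Depend on the LR.}
As in the original statement, $\eta_0$ is fixed while $M$ grows. The rate cannot hold uniformly in $\eta_0$. Every sample has a nonnegative first coordinate, so the first coordinate of every iterate is at least $(1-\eta_0)^ML\ge(1-M\eta_0)L$. For $0\le\eta_0\le1/(2M)$, this gives $\cL(\bar\vw_M)\ge L^2/8$.

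\paragraph{Normalization of the Sample Loss.}
\citet{luo} print the sample loss without the factor $\frac12$, although their proofs use \eqref{eq:sgd}. Read literally, that loss replaces $\eta_0$ by $a=2\eta_0$ in the update, and our proof still gives the rate for every $\eta_0\in(0,1)$. For $a\le1$, Theorem~\ref{thm:swa} applies directly. For $1<a<2$, replace the box in the proof by the ball of radius $R=\sqrt2\,aL/(2-a)$ about the origin. This ball contains all iterates, because $\|\vw_0\|\le R$, $\|\vx_t\|\le\sqrt2L$, and $(a-1)R+\sqrt2\,aL=R$.

At $\eta_0=1$, the literal reading would make the statement false. The update becomes $\vw_t=2\vx_t-\vw_{t-1}$, so for odd $n$ each of the first $M-n$ samples has weight $\pm2/n$ in $\bar\vw_M$. The expected loss is then at least $2(M-n)L^2/(3n^2)$, which has order $M^{-1/3}L^2$ for $n=\Theta(M^{2/3})$. We therefore follow their proofs and use \eqref{eq:sgd}.

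\section{Proofs in Sections~\ref{sec:swa} and~\ref{sec:decay}}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:swa}]
Rearranging \eqref{eq:sgd} gives $\vw_t-\vx_t=\frac{1-\eta_0}{\eta_0}(\vw_{t-1}-\vw_t)$. When we average over $t=M-n+1,\dots,M$, the right side telescopes:
\begin{equation}\label{eq:telescope}
\bar\vw_M-\bar\vx=\frac{1-\eta_0}{\eta_0n}\,(\vw_{M-n}-\vw_M).
\end{equation}
The box $[0,L]\times[-L,L]$ contains $\vw_0$ and all samples. Each update is a convex combination, so the box contains all iterates. Its diameter is $\sqrt5L$, and hence $\|\bar\vw_M-\bar\vx\|\le\sqrt5L/(\eta_0n)$.

Since $\bar\vx=\big(\frac{(n-1)L}{2M},\ \frac1n\sum_{i=1}^n\xi_i\big)$, and the $\xi_i$ are independent with mean $0$ and variance $L^2/3$,
\begin{equation}\label{eq:mean}
\E\|\bar\vx\|^2=\frac{(n-1)^2L^2}{4M^2}+\frac{L^2}{3n}.
\end{equation}
The inequality $\frac12\|\bm a+\bm b\|^2\le\|\bm a\|^2+\|\bm b\|^2$ now gives
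\[
\E[\cL(\bar\vw_M)]\le\E\|\bar\vx\|^2+\E\|\bar\vw_M-\bar\vx\|^2
\le\Big(\frac{n^2}{4M^2}+\frac1{3n}+\frac5{\eta_0^2n^2}\Big)L^2 .
\]
For $n=\Theta(M^{2/3})$, each term in the parentheses is $O(M^{-2/3})$.
\end{proof}

For the corollary, we use the familiar fact that the LRs $1/k$ compute a running mean, as \citet{luo} also do.

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Put $s=M-n$. Under the decay schedule, \eqref{eq:sgd} reads $k\vw_{s+k}-(k-1)\vw_{s+k-1}=\vx_{s+k}$ for $2\le k\le n$. Summing over $k$ and dividing by $n$ gives
\[
\vw_M^{\mathrm{dec}}-\bar\vx=\frac1n(\vw_{s+1}-\vx_{s+1}).
\]
All LRs lie in $(0,1]$, so both points on the right lie in the same box as before. Thus $\|\bm v-\bar\vx\|\le\sqrt5L/(\eta_0n)$ for either choice of $\bm v$. By \eqref{eq:mean}, $\E\|\bar\vx\|^2\ge L^2/(3n)$, so the triangle inequality in mean square gives
\[
\Bigg|\sqrt{\frac{\E\|\bm v\|^2}{\E\|\bar\vx\|^2}}-1\Bigg|
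\le\sqrt{\frac{\E\|\bm v-\bar\vx\|^2}{\E\|\bar\vx\|^2}}
\le\frac{\sqrt{15}}{\eta_0\sqrt n}.
\]
Hence $\E[\cL(\bm v)]=(1+O(n^{-1/2}))\cdot\frac12\E\|\bar\vx\|^2$, and substituting \eqref{eq:mean} proves the claim.
\end{proof}

\end{document}
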